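\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Defying Dimensions Modulo Many Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every $\eps>0$ there is a $\delta>0$ such that, for large $n$ and $2\le k\le n^\delta$, the dot-product of length $n$ can be represented with $n^\eps$ multiplications modulo a product of $k$ suitably chosen primes, with every surplus coefficient vanishing modulo all but at most one of the primes. Consequently, $n$ bits can be stored with $n^\eps$ redundant bits so that any $k$ requests can be served from pairwise disjoint sets of stored bits. In particular, nonlinear $k$-batch codes and $k$-PIR codes of redundancy $n^{o(1)}$ exist exactly when $k=n^{o(1)}$. Binary linear codes need redundancy $\sqrt{2n}$ already for $k=3$.
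\end{abstract}

\section{Introduction}

Suppose that $n$ items are stored on separate devices, and that $k$ users arrive at the same time, possibly all asking for the same item. If no device can serve two users, then something more than the items has to be stored. We would like this addition to be as small as possible.

Grolmusz \cite{G-defy} showed that modulo 6 an $n\times n$ matrix can be compressed to size $n^{o(1)}\times n^{o(1)}$, and that matrices can be multiplied in compressed form. What one gets back is a \emph{1-a-strong representation}: each entry is accompanied by surplus terms, each of which vanishes modulo 2 or modulo 3. His aim was the storage and the processing of large matrices, and for this the surplus terms have to be removed.

In the storage problem above they can be removed, by reading the items which occur in them. No surplus term survives both modulo 2 and modulo 3, so the two primes serve two users from disjoint sets of devices. For $k$ users we need $k$ primes, and each surplus term may survive modulo only one of them. We call such a representation \emph{separated}. The known method of construction works for logarithmically small primes. Here we give a method which handles polynomially many primes.

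All logarithms are to base 2. For $n\ge4$ and $2\le k\le n$ put
\[
E(n,k)=(\log n)^{8/9}\bigl(\log(k\log n)\bigr)^{1/9}.
\]
Then $2^{O(E(n,k))}=n^{o(1)}$ whenever $k=n^{o(1)}$. For fixed $0<\eps<1$ and large $n$, this quantity is at most $n^\eps$ whenever $k\le n^\delta$, where $\delta$ is a small constant times $\eps^9$. Our results are the following.

\begin{itemize}
\item Modulo a product of $k$ suitably chosen primes, separated representations of the dot-product and of the $n\times n$ matrix product can be computed with $2^{O(E(n,k))}$ multiplications (Theorems \ref{dot} and \ref{rep}).

\item There are binary systematic, nonlinear $k$-batch codes with $n$ data bits and $2^{O(E(n,k))}$ redundant bits, constructible in polynomial time (Theorem \ref{batch}). Every such code needs at least $k-1$ redundant bits. Hence redundancy $n^{o(1)}$ is possible if and only if $k=n^{o(1)}$.

\item By appending $n^\eps$ rows to an integer matrix $X$ with $n$ rows, each row of a product $XY$ with $h$-bit entries can be obtained exactly from $k$ disjoint sets of rows, provided that $kh\le n^\delta$ (Theorem \ref{exact}). Under the corresponding restriction, every one-round private information retrieval protocol with $\F_2$-linear answers can be run on $n+n^\eps$ servers with storage overhead $1+n^{-1+\eps}$ (Corollary \ref{pir}).
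\end{itemize}

The results are asymptotic, and the constants are large. Our primes have to lie in a certain arithmetic progression, and we do not claim that the exponent $8/9$ is optimal.

\subsection{Earlier Results: Representations Modulo Composites}

For a fixed product of two distinct primes, Grolmusz \cite{G-near,G-defy} represented the dot-product with $\exp(O(\sqrt{\log n\log\log n}))$ multiplications. The construction rests on the polynomials of Barrington, Beigel and Rudich \cite{BBR}. It is a close relative of the Ramsey graphs of Frankl and Wilson \cite{FW}, and of Alon's examples for the Shannon capacity of a union \cite{Alon}.

The closest earlier work with more than two primes is that of Alon and Lubetzky \cite{AL}. In our terms, their graphs give separated representations for fixed or slowly growing $k$. A simple form of this type of construction is as follows. Index the variables by $\{0,1\}^w$, where $w=\log n$, and let $z$ be the Hamming distance of two indices. Modulo the prime $p$, use the coefficient $1-z^{p-1}$. If all the primes exceed $\sqrt w$, then a non-zero distance is divisible by at most one of them. However, the degree $p-1$ has to be smaller than $w$ for anything to be saved, so there is room for at most $\log n$ primes.

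\subsubsection{Why do we need large primes?}

Suppose that two $n\times n$ matrices of rank at most $t$ have 1's in the diagonal, and have no common non-zero position outside it. If their fields have the same characteristic, then their entrywise product makes sense over a common extension field. This product is the identity matrix, and its rank is at most $t^2$. Hence $t\ge\sqrt n$.

So, below the square root, $k$ such matrices must have $k$ different characteristics. For $k=n^\delta$, almost all of the primes are polynomially large in $n$.

This leaves two difficulties. First, the dimension has to be reduced for a single pair of large primes. We do this by replacing the Hamming distance with the rank of a matrix over a third field $\F_q$. The multiplicative order of $q$ modulo $p$, which can be small even if $p$ is huge, then takes over the role of $p$. Counting dimensions in this way goes back to Frankl and Graham \cite{FG}.

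Second, each prime has to be separated from $k-1$ others. Multiplying the $k-1$ solutions together would raise the rank to the power $k-1$. Our main tool, Lemma \ref{glue}, glues them together with an exponent that does not depend on $k$.

\subsection{Earlier Results: Storage}

Batch codes were introduced by Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS}. The weaker notion of a PIR code, where all requests are for the same item, is due to Fazeli, Vardy and Yaakobi \cite{FVY}, who obtained redundancy $O(\sqrt n)$ for fixed $k$. For constructions with $k=n^\delta$, see Asi and Yaakobi \cite{AY} and Holzbaur et al.\ \cite{HPPVY}. These codes are linear, and their redundancy exceeds $\sqrt n$.

Rao and Vardy \cite{RV} proved that the redundancy $\varrho$ of a binary linear 3-PIR code satisfies $\varrho(\varrho-1)\ge2n$; a similar bound is due to Wootters \cite{Woo}. Li and Wootters \cite{LW} proved the bound $\Omega(\sqrt{nk})$ for systematic linear $k$-batch codes with $k\ge3$. Hollmann and Luha\"a\"ar \cite{HL} reported that they knew of no nonlinear PIR code better than all linear ones.

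Our decoding rule is that of index coding \cite{BBJK}. Lubetzky and Stav \cite{LS} showed that in index coding bits can profitably be encoded in a foreign characteristic. For fixed $k$, this rule and the graphs of \cite{AL} already give redundancy $n^{o(1)}$, with a better $o(1)$ than ours. The contribution of the present paper is the range from logarithmic to polynomial $k$.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. For a statement $\mathcal A$, the symbol $\mathbf 1[\mathcal A]$ is 1 if $\mathcal A$ holds and 0 otherwise. Multiplications by constants are not counted.

\subsection{Separated representations}

\begin{definition}
Let $m=p_1\cdots p_k$ be a product of $k\ge2$ distinct primes, and let $f$ and $g$ be polynomials over $\Z_m$. Suppose that every monomial with a non-zero coefficient in $f$ has the same coefficient in $g$. Call the other coefficients of $g$ \emph{surplus} coefficients. Then $g$ is
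\begin{itemize}
\item a \emph{1-a-strong representation} of $f$ \cite{G-defy}, if each surplus coefficient is divisible by at least one of the primes;
\item a \emph{separated representation} of $f$, if each surplus coefficient is divisible by at least $k-1$ of the primes.
\end{itemize}
For matrices of polynomials these notions are meant entry by entry.
\end{definition}

For $k=2$ the two notions coincide.

\begin{example}
Let $m=30$ and $f=x_1y_1+x_2y_2$. Then $f+15x_1y_2+10x_2y_1$ is a separated representation of $f$. The polynomial $f+2x_1y_2$ is a 1-a-strong representation, but it is not separated.
\end{example}

\begin{definition}
Let $M_s$ be an $n\times n$ matrix over $\F_{p_s}$, for $s\in[k]$. The matrices $M_1,\dots,M_k$ form a \emph{separated family} if all their diagonal entries are 1, and in each position outside the diagonal at most one of them is non-zero.
\end{definition}

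Suppose that all members of a separated family have rank at most $t$. Write $M_s=B_sC_s^T$ with $n\times t$ matrices $B_s,C_s$ over $\F_{p_s}$. The Chinese Remainder Theorem combines these into matrices $B$, $C$ and $M=BC^T$ over $\Z_m$. Then
\begin{equation}\label{bil}
x^TMy=\sum_{j=1}^t\Bigl(\sum_{i=1}^nB_{ij}x_i\Bigr)\Bigl(\sum_{i=1}^nC_{ij}y_i\Bigr)
\end{equation}
is a separated representation of $\sum_i x_iy_i$ with $t$ multiplications.

\subsection{Batch codes and PIR codes}

\begin{definition}
Consider an encoding of $\{0,1\}^n$ into $\{0,1\}^{n+\varrho}$. Its \emph{redundancy} is $\varrho$. It is \emph{systematic} if every codeword begins with its message. A set of positions is a \emph{recovery set} for $i\in[n]$ if the bits in these positions determine $x_i$, for every message $x$.

The encoding is a \emph{$k$-batch code} if any $i_1,\dots,i_k\in[n]$, not necessarily distinct, have pairwise disjoint recovery sets. It is a \emph{$k$-PIR code} if this holds whenever $i_1=\dots=i_k$.
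\end{definition}

These are the primitive multiset batch codes of \cite{IKOS}.

\subsection{Previous results that we use}

\begin{theorem}[Linnik \cite{Linnik}]\label{linnik}
There is an absolute constant $L\ge1$ such that for any coprime integers $a$ and $v\ge2$, there is a prime $q\equiv a\pmod v$ with $q\le v^L$.
\end{theorem}

The next result is needed only for Corollary \ref{shannon}.

\begin{theorem}[Haemers \cite{Haemers}]\label{haemers}
Let $M$ be a matrix over a field, indexed by the vertices of a graph. Suppose that its diagonal entries are non-zero, and that $M(x,y)=0$ for all distinct non-adjacent $x,y$. Then the Shannon capacity of the graph is at most the rank of $M$.
\end{theorem}

\section{Our result for the dot-product}

Everything in this paper is derived from the following theorem.

\begin{theorem}\label{core}
Let $r,k\ge2$ be integers, let $d=r^2$, and let $P$ be a power of 2. Let $p_1,\dots,p_k\le P$ be distinct primes, all congruent to 1 modulo $d(d+1)$. Put $N=P^{r^9}$. Then there is a separated family of symmetric $N\times N$ matrices $M_s$ over $\F_{p_s}$, $s\in[k]$, each of rank at most
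\[
N^{(6L+2)/r}.
\]
\end{theorem}

We fix these parameters until the theorem is proved. Put
\[
b=P^r,\qquad Q=b^{2L},\qquad K=Q^{d^3}.
\]
Note that $k<P$. Our matrices will be indexed by the set $\Omega$ of all $d^2\times d^2$ matrices with entries from $\{0,1,\dots,b-1\}$. Its size is $b^{r^8}=N$. The entry $M_s(x,y)$ will depend only on the integer matrix $W=y-x$.

\subsection{Separating two large primes}

\begin{definition}
Let $q$ be a prime with $b<q\le Q$. A \emph{sample} over $\F_q$ is a matrix over $\F_q$ with $d^2$ rows, and with at least 1 and at most $d$ columns. A function $f$ from the $d^2\times d^2$ integer matrices to a field $F$ is a \emph{sampling function with base $q$} if it has the form
\begin{equation}\label{samp}
f(W)=1-\sum_V c_V\,\mathbf 1[WV\ne0],\qquad c_V\in F.
\end{equation}
Here $V$ runs over the samples over $\F_q$, and $WV$ is computed over $\F_q$.
\end{definition}

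There are $\sum_{a=1}^dq^{ad^2}\le2K$ samples. For a fixed sample $V$, the product $WV$ takes at most $K$ values.

\begin{lemma}\label{pair}
For any $1\le s<j\le k$ there are sampling functions $f_{sj}$, with values in $\F_{p_s}$, and $f_{js}$, with values in $\F_{p_j}$, such that for all distinct $x,y\in\Omega$
\[
f_{sj}(y-x)=0\qquad\text{or}\qquad f_{js}(y-x)=0.
\]
\end{lemma}

\begin{proof}
Since $d\mid p_s-1$, there is a residue of multiplicative order $d$ modulo $p_s$. Similarly, there is one of order $d+1$ modulo $p_j$. The numbers $b,p_s,p_j$ are pairwise coprime, and their product is at most $b^2$. By the Chinese Remainder Theorem and Theorem \ref{linnik}, there is a prime $q\le Q$ which has order $d$ modulo $p_s$, has order $d+1$ modulo $p_j$, and is congruent to 1 modulo $b$. In particular, $q>b$.

Let $\rho=\rho(W)$ be the rank of $W$ over $\F_q$. Let $(p,u)$ be either $(p_s,d)$ or $(p_j,d+1)$, and define
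\[
f(W)=\frac1u\sum_{a=0}^{u-1}q^{-a\rho}\in\F_p.
\]
We call this function $f_{sj}$ in the first case and $f_{js}$ in the second. Since $q$ has order $u$ in $\F_p$, summing the geometric series gives $f(W)=\mathbf 1[u\mid\rho]$.

If $x\ne y$, then $W=y-x$ is non-zero, and its entries have absolute value less than $b<q$. Hence $1\le\rho\le d^2$. No such number is divisible by both $d$ and $d+1$, so one of the two functions vanishes at $W$.

It remains to bring $f$ to the form \eqref{samp}. Of the $q^{ad^2}$ samples with $a$ columns, exactly $q^{a(d^2-\rho)}$ satisfy $WV=0$. Therefore
\[
1-f(W)=\frac1u\sum_{a=1}^{u-1}\bigl(1-q^{-a\rho}\bigr)
=\sum_{a=1}^{u-1}\ \sum_{V\in\F_q^{d^2\times a}}\frac{q^{-ad^2}}u\,\mathbf 1[WV\ne0],
\]
and $u-1\le d$.
\end{proof}

\subsection{Gluing}

Let $U$ be a matrix with $d^2=r^4$ rows, over $\Z$ or over a prime field. Cut it into $r$ horizontal blocks $U^{(0)},\dots,U^{(r-1)}$ of $r^3$ rows each. For $j\in[k]$ put
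\[
U(j)=U^{(0)}+jU^{(1)}+\dots+j^{r-1}U^{(r-1)}.
\]
We call $j$ a \emph{root} of $U$ if $U(j)=0$. We use two properties of roots.

\begin{itemize}
\item[(R1)] A root of an integer matrix $W$ is also a root of $WV$, for every sample $V$. Indeed, $(WV)(j)=W(j)V$.
\item[(R2)] A non-zero matrix $U$ over $\F_q$, with $q>k$ prime, has at most $r-1$ roots. Indeed, some entry of $U(j)$ is a non-zero polynomial in $j$ of degree at most $r-1$, and $1,\dots,k$ are distinct in $\F_q$.
\end{itemize}

We shall allow $M_s$ to be non-zero only where $s$ is a root of $W$. Then $M_s$ needs the factor $f_{sj}$ only where $j$ is a root as well. We cannot afford to find the roots of $W$ exactly. However, by (R1) and (R2), a single non-zero product $WV$ narrows them down to $r-1$ candidates, and this turns out to be enough. The cancellation below is of the kind used in improved inclusion--exclusion formulas, such as those of Naiman and Wynn \cite{NW}.

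\begin{lemma}\label{glue}
Let $J\subseteq[k]$. For each $j\in J$ let $f_j$ be a sampling function with values in the field $F$; their bases $q_j$ may differ. Then there is an $F$-valued function $G$ on the $d^2\times d^2$ integer matrices such that
\begin{itemize}
\item[(i)] $G(0)=1$ and $G(-W)=G(W)$;
\item[(ii)] if $j\in J$ is a root of $W$ and $f_j(W)=0$, then $G(W)=0$;
\item[(iii)] the matrix $\bigl(G(y-x)\bigr)_{x,y\in\Omega}$ has rank at most $K^{3r}$ over $F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S\subseteq J$, and for each $j\in S$ let $U_j$ be a matrix over $\F_{q_j}$ with $d^2$ rows. Call the family $(U_j)_{j\in S}$ \emph{nested} if all of its members are non-zero, and $S$ has an ordering $j_1,\dots,j_u$ such that
\[
j_\beta\text{ is a root of }U_{j_\alpha}\qquad\text{whenever }\alpha<\beta.
\]
The empty family is nested, and every subfamily of a nested family is nested. In a non-empty nested family, the non-zero matrix $U_{j_1}$ has the $u-1$ roots $j_2,\dots,j_u$. So by (R2), a nested family has at most $r$ members.

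Let $c_{j,V}$ be the coefficients of $f_j$ in \eqref{samp}. For $S\subseteq J$ put
\[
g_S(W)=\sum_{(V_j)_{j\in S}}\Bigl(\prod_{j\in S}c_{j,V_j}\Bigr)\,
\mathbf 1\bigl[(WV_j)_{j\in S}\text{ is nested}\bigr],
\]
where each $V_j$ runs over the samples over $\F_{q_j}$. Thus $g_\emptyset=1$, and $g_S=0$ if $|S|>r$. Define
\[
G(W)=\sum_{S\subseteq J}(-1)^{|S|}g_S(W).
\]

(i) For $W=0$, only the empty family is nested. Changing the sign of a matrix affects neither its roots nor whether it is zero.

(ii) Let $j\in J$ be a root of $W$, and let $S\subseteq J\setminus\{j\}$. Fix samples $V_i$ for all $i\in S\cup\{j\}$. We claim that
\[
(WV_i)_{i\in S\cup\{j\}}\text{ is nested}
\iff
(WV_i)_{i\in S}\text{ is nested and }WV_j\ne0.
\]
The implication from left to right is clear. For the converse, (R1) shows that $j$ is a root of every $WV_i$, so we can append $j$ to the end of the ordering of $S$.

Multiplying by the coefficients and summing over all samples, we get
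\[
g_{S\cup\{j\}}(W)=g_S(W)\sum_Vc_{j,V}\,\mathbf 1[WV\ne0]=g_S(W)\bigl(1-f_j(W)\bigr).
\]
Pairing $S$ with $S\cup\{j\}$ in the definition of $G$ now gives
\[
G(W)=f_j(W)\sum_{S\subseteq J\setminus\{j\}}(-1)^{|S|}g_S(W),
\]
which proves (ii).

(iii) The function $G$ is a sum of terms, one for each choice of a set $S$ with $|S|\le r$ and of samples $(V_j)_{j\in S}$. There are at most $2kK$ pairs $(j,V)$, and $K\ge b^2\ge3k$. So the number of terms is at most $(1+2kK)^r\le K^{2r}$.

Substitute $W=y-x$ into one term. In the resulting matrix, row $x$ depends only on the products $xV_j$, $j\in S$. This matrix therefore has at most $K^r$ distinct rows, and its rank is at most $K^r$. Adding up the ranks proves (iii).
\end{proof}

\subsection{Separating all the primes}

\begin{proof}[Proof of Theorem \ref{core}]
For $s\in[k]$, apply Lemma \ref{glue} with $F=\F_{p_s}$ and $J=[k]\setminus\{s\}$ to the functions $f_{sj}$ of Lemma \ref{pair}. Let $G_s$ be the resulting function. For $x,y\in\Omega$ define
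\[
M_s(x,y)=\mathbf 1[x(s)=y(s)]\cdot G_s(y-x),
\]
where $x(s)$ and $y(s)$ are computed over the integers. By Lemma \ref{glue}(i), $M_s$ is symmetric and its diagonal entries are 1.

Suppose that $x\ne y$ and $s\ne j$, and that both $M_s(x,y)$ and $M_j(x,y)$ are non-zero. Then both $s$ and $j$ are roots of $W=y-x$. Since $j$ is a root and $G_s(W)\ne0$, Lemma \ref{glue}(ii) gives $f_{sj}(W)\ne0$. In the same way $f_{js}(W)\ne0$. This contradicts Lemma \ref{pair}, so the family is separated.

The matrix $x(s)$ has $r^3d^2=r^7$ entries. Each is a non-negative integer less than $bk^r\le b^2$. Hence the matrix $\bigl(\mathbf 1[x(s)=y(s)]\bigr)_{x,y}$ has rank at most $b^{2r^7}$. The rank of an entrywise product is at most the product of the ranks. Since $rd^3=r^7$, the rank of $M_s$ is at most
\[
b^{2r^7}K^{3r}=b^{(6L+2)r^7}=N^{(6L+2)/r}.\qedhere
\]
\end{proof}

Choosing the parameters, we obtain our main result for the dot-product.

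\begin{theorem}\label{dot}
Let $n\ge4$ and $2\le k\le n$. There are distinct primes $p_1,\dots,p_k\le(k\log n)^{O(1)}$ and a separated family of symmetric $n\times n$ matrices $M_s$ over $\F_{p_s}$, each of rank at most
\[
t=2^{O(E(n,k))}.
\]
Hence, modulo $p_1\cdots p_k$, a separated representation of the dot-product of length $n$ can be computed with $t$ multiplications. The implied constants are absolute, and the primes and the factorizations $M_s=B_sC_s^T$ can be found deterministically in time $n^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\lambda=\log(k\log n)$, so that $2\le\lambda\le2\log n$. Put $u=(\log n/\lambda)^{1/9}$, $r=\lceil u\rceil+1$ and $d=r^2$. Since $u\ge2^{-1/9}$, we have $2\le r\le4u$. Also $\log(kr)=O(\lambda)$.

Take a prime $\ell$ with $\max(k,d+1)<\ell\le2\max(k,d+1)$. For $s\in[k]$ let $p_s$ be the least prime with
\[
p_s\equiv1\pmod{d(d+1)},\qquad p_s\equiv s\pmod\ell.
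\]
These primes are distinct, and by Theorem \ref{linnik} they are at most $(\ell d(d+1))^L=2^{O(\lambda)}$. So they are bounded by a power $P$ of 2 with $\lambda\le\log P=O(\lambda)$.

Apply Theorem \ref{core}. We have $\log N=r^9\log P\ge u^9\lambda=\log n$, and the logarithm of the rank bound is
\[
(6L+2)r^8\log P=O(u^8\lambda)=O(E(n,k)).
\]
Restrict all the matrices to the same $n$ indices, and use \eqref{bil}.

Finally, $\log N=O(u^9\lambda)=O(\log n)$. All the primes involved are at most $N^{O(1)}$, and can be found by search. Each matrix entry is a sum of $N^{O(1)}$ terms, and nestedness can be tested by trying at most $r!\le N$ orderings. Gaussian elimination gives the factorizations.
\end{proof}

Since $\lambda=O(E(n,k))$, any factor $(k\log n)^{O(1)}$ can be absorbed into $2^{O(E(n,k))}$. We do this below without further notice.

\section{Our result for storage and transmission}

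\begin{theorem}\label{batch}
For all $n\ge4$ and $2\le k\le n$ there is a binary systematic $k$-batch code with $n$ data bits and redundancy $2^{O(E(n,k))}$. The encoding, the recovery sets and the decoding can be computed in time $n^{O(1)}$.
\end{theorem}

\begin{proof}
Take the matrices $M_s=B_sC_s^T$ of Theorem \ref{dot}, indexed by $[n]$. Put $\Lambda=k^2\lceil\log n\rceil$. Let $\mathcal R$ be the collection of all residue classes in $[n]$ modulo $1,2,\dots,\Lambda$, so $|\mathcal R|\le\Lambda^2$. For a message $x\in\{0,1\}^n$ and $R\in\mathcal R$, let $x^R$ agree with $x$ on $R$ and be 0 elsewhere.

The codeword consists of $x$, followed by the binary forms of the blocks
\[
\sigma_{R,s}=C_s^Tx^R\bmod p_s,\qquad R\in\mathcal R,\ s\in[k].
\]
The redundancy is at most $k\Lambda^2t\max_s\lceil\log p_s\rceil=2^{O(E(n,k))}$.

Let $i_1,\dots,i_k$ be the requests. We claim that for some $\ell\le\Lambda$ the distinct ones among them are also distinct modulo $\ell$. Otherwise every $\ell\le\Lambda$ would divide the product of the non-zero differences $|i_s-i_{s'}|$, $s<s'$, which is at most $n^{k^2/2}$. But by the well-known Chebyshev-type estimate, $\operatorname{lcm}(1,\dots,\Lambda)\ge2^{\Lambda-1}>n^{k^2/2}$. Fix such an $\ell$, and let $R_s$ be the class of $i_s$ modulo $\ell$.

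Request $s$ reads the block $\sigma_{R_s,s}$ and the data bits in
\[
A_s=\{j\in R_s\setminus\{i_s\}:M_s(i_s,j)\ne0\}.
\]
These form a recovery set, because
\[
x_{i_s}\equiv(B_s\sigma_{R_s,s})_{i_s}-\sum_{j\in A_s}M_s(i_s,j)x_j\pmod{p_s}.
\]

Let $s\ne s'$. The two requests read different blocks. If $i_s\ne i_{s'}$, then $A_s$ and $A_{s'}$ lie in different residue classes. If $i_s=i_{s'}$, then they are disjoint because the family is separated.
\end{proof}

\begin{corollary}\label{iff}
Let $k=k(n)\ge2$. Binary $k$-batch codes with $n$ data bits and redundancy $n^{o(1)}$ exist if and only if $k=n^{o(1)}$. The same holds for $k$-PIR codes.
\end{corollary}

\begin{proof}
Every $k$-batch code is a $k$-PIR code, so Theorem \ref{batch} gives the sufficiency in both cases. Conversely, if two messages differ in bit $i$, then their codewords differ in each of the $k$ disjoint recovery sets for $i$. Deleting any $k-1$ positions therefore leaves the encoding injective, and the redundancy is at least $k-1$.
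\end{proof}

The next statement extends to polynomially many channels a phenomenon found by Alon \cite{Alon} and Alon and Lubetzky \cite{AL}: each channel alone carries very little, while any two together carry much. The deduction from Theorem \ref{dot} follows their argument.

\begin{corollary}\label{shannon}
For all $n\ge4$ and $2\le k\le n$ there are $k$ pairwise edge-disjoint graphs on $[n]$, each of Shannon capacity at most $2^{O(E(n,k))}$. The disjoint union of any two of them has Shannon capacity at least $\sqrt{2n}$.
\end{corollary}

\begin{proof}
Join distinct $x,y$ in $\Gamma_s$ if $M_s(x,y)\ne0$. These graphs are edge-disjoint, and Theorem \ref{haemers} bounds their capacities. Let $x'$ and $x''$ be the two copies of $x$ in the disjoint union of $\Gamma_s$ and $\Gamma_j$. By edge-disjointness, the $2n$ pairs $(x',x'')$ and $(x'',x')$ are independent in the strong square of this union.
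\end{proof}

\section{Our result for matrix multiplication}

\subsection{Representations}

The compression and the multiplication of \cite{G-defy} carry over to separated representations.

\begin{theorem}\label{rep}
Let $n$, $k$, $p_1,\dots,p_k$ and $t$ be as in Theorem \ref{dot}. Let $X$ and $Y$ be $n\times n$ matrices of variables, and compute modulo $p_1\cdots p_k$. A linear map compresses $X$ to a $t\times t$ matrix, from which another linear map produces a separated representation of $X$. A separated representation of $XY$ can be computed with $t^3=2^{O(E(n,k))}$ multiplications.
\end{theorem}

\begin{proof}
Let $M=BC^T$ be as in \eqref{bil}. Compress $X$ to $C^TXC$, and expand it to $B(C^TXC)B^T=MXM^T$. In entry $(i,j)$, the coefficient of $x_{\alpha\beta}$ is $M_{i\alpha}M_{j\beta}$.

For the product compute
\[
B\,(C^TXB)(C^TYC)\,B^T=MXMYM^T.
\]
The only multiplications that count are those in the product of the two $t\times t$ matrices in parentheses. In entry $(i,j)$, the coefficient of $x_{\alpha\beta}y_{\gamma\eta}$ is $M_{i\alpha}M_{\beta\gamma}M_{j\eta}$.

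In both cases the correct monomials have coefficient 1. Every other coefficient is a multiple of an off-diagonal entry of $M$, and so it is divisible by at least $k-1$ of the primes.
\end{proof}

\subsection{Exact products}

With polynomially many primes at hand, we can give several of them to each user. The user then recovers integers, rather than residues.

\begin{theorem}\label{exact}
Let $n\ge4$, $k\ge2$, $h\ge1$ and $kh\le n$. To any integer matrix $X$ with rows $x_1,\dots,x_n$ one can append $2^{O(E(n,kh))}$ rows, with entries of $O(\log(kh\log n))$ bits, so that the following holds. For each $i\in[n]$ there are pairwise disjoint sets $S_1(i),\dots,S_k(i)$ of row positions, not depending on $X$. For each $a\in[k]$ and each integer matrix $Y$ such that the entries of $x_iY$ lie in $[0,2^h)$, the vector $x_iY$ is determined by the products $zY$, where $z$ runs over the rows in $S_a(i)$.
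\end{theorem}

\begin{proof}
Apply Theorem \ref{dot} with $kh$ primes, and divide the primes into $k$ groups of $h$. For each prime $p_s$, append the $t$ rows of $Z_s=C_s^TX\bmod p_s$. Let $S_a(i)$ contain, for every $p_s$ in group $a$, the rows of $Z_s$ and the rows $x_j$ with $j\ne i$ and $M_s(i,j)\ne0$. These sets are pairwise disjoint, since the family is separated.

For each $p_s$ in group $a$,
\[
x_iY\equiv(B_sZ_sY)_i-\sum_{j\ne i}M_s(i,j)\,x_jY\pmod{p_s},
\]
where the subscript $i$ on the right denotes row $i$. The right-hand side uses only the permitted products. The product of the $h$ primes is at least $2^h$, so these residues determine $x_iY$.
\end{proof}

In a one-round $k$-server \emph{private information retrieval} (PIR) protocol, each server holds the database, and the user recovers one of its bits from the answers to $k$ random queries. The distribution of each single query is independent of the wanted position. The answers are \emph{$\F_2$-linear} if, for every server and query, the answer on the database $x$ is $xY\bmod2$ for some 0-1 matrix $Y$.

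Fazeli, Vardy and Yaakobi \cite{FVY} emulate any such protocol with a binary linear PIR code, after cutting the database into $n$ parts. For $k\ge3$, the storage overhead of their method is at least $1+\sqrt{2/n}$, by \cite{RV}. Their emulation needs the code to commute with the answers, which a nonlinear code need not do. Theorem \ref{exact} supplies a substitute for this property.

\begin{corollary}\label{pir}
For every $\eps>0$ there is a $\delta>0$ such that the following holds for large $n$. Let $k\ge2$ and $k\lceil\log(\ell+1)\rceil\le n^\delta$. Any one-round $k$-server PIR protocol for $\ell$-bit databases with $\F_2$-linear answers yields a PIR protocol for $n\ell$-bit databases, with at most $n+n^\eps$ servers and at most $(n+n^\eps)\ell$ stored bits in total. Each server receives one original query, together with the index of the original server, and its answer is longer than the original answer by a factor $O(\log(n\ell))$.
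\end{corollary}

\begin{proof}
Write the database as an $n\times\ell$ matrix $X$. Apply Theorem \ref{exact} with $h=\lceil\log(\ell+1)\rceil$, and put each row on its own server. For small enough $\delta$ this gives the stated number of servers and storage.

To read a bit of $x_i$, the user generates the $k$ original queries and, as in \cite{FVY}, an independent uniformly random permutation $\pi$ of $[k]$. The servers in $S_a(i)$ receive the index $\pi(a)$ and the query of original server $\pi(a)$. Servers in none of the sets are treated like those in $S_1(i)$. Each server thus sees a uniformly random index with the corresponding query, and this view is independent of the wanted position.

A server holding the row $z$ returns $zY$ over the integers, where $Y$ is the 0-1 matrix belonging to its index and query. The entries of $x_iY$ lie in $[0,\ell]$. By Theorem \ref{exact}, the user obtains all $k$ original answers on the database $x_i$, and hence the wanted bit.
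\end{proof}

\end{document}
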